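# Pure Differential Privacy with Demand Queries, and the $k^{1.5}$ Cost of Matching Greedy with Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Private greedy algorithms for submodular maximization subject to a knapsack constraint (SMK) incur additive error about $k^{1.5}/\varepsilon$, where $k$ is the largest size of a feasible set. The exponential mechanism incurs about $k/\varepsilon$, but examines every feasible set. We study this gap for objectives of bounded sensitivity.

First, given an exact *demand oracle*, we maximize an arbitrary set function under pure $\varepsilon$-differential privacy with polynomially many queries. The output competes with every set $S$ up to error $\tilde O((|S|+1)/\varepsilon)$. For SMK with demand queries and any fixed $\gamma>0$, this gives error $\tilde O(k/\varepsilon)$ at ratio $8/9-\gamma$ for monotone objectives, and at ratio $1/2-\gamma$ for non-monotone or fractionally subadditive ones.

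Second, the greedy analysis attains a $1-1/e$ fraction of a classical *upper bound* on the optimum. We prove that attaining this benchmark with polynomially many *value* queries requires error $\Omega(k^{1.5}/\varepsilon)$, even under a cardinality constraint and $(\varepsilon,\delta)$-privacy with $\delta\le\varepsilon/(3\sqrt k)$.

## 1 Introduction

In differentially private (DP) submodular maximization, a sensitive dataset $D$ defines an objective $f_D$ on a public ground set of size $n$. Changing one record changes each value of $f_D$ by at most $\Delta$. A typical application is choosing informative medical tests under a budget, using patient records.

Zadicario and Milo (2026) gave $(\varepsilon,\delta)$-DP algorithms for SMK with ratio $1-1/e$ for monotone objectives and $1/4$ for non-monotone ones. Both have additive error $\tilde O(\Delta k^{1.5}/\varepsilon)$. The exponential mechanism has error $O(\Delta k\log n/\varepsilon)$ and satisfies pure DP, but makes exponentially many queries. They asked whether polynomially many queries allow a better dependence on $k$. We give an algorithm for a stronger oracle, and a lower bound for a stronger benchmark.

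**Demand Queries.** A demand query names a price for each element and returns a set maximizing value minus price. It is a standard oracle in combinatorial auctions, and it models a solver for the unconstrained problem with a linear penalty. We show that such an oracle can be made purely private for *every* set function, at the cost of a polylogarithmic surcharge per element. For SMK we obtain nearly optimal error, together with ratios that polynomially many value queries cannot reach even without privacy.

**Value Queries.** Under a cardinality constraint, the greedy analysis uses a single fact: some element always closes a $1/k$ fraction of the gap to the target. The largest target for which this holds is
$$U(f)=\min_{|S|<k}\Big\{f(S)+k\max_u f(u\mid S)\Big\}.$$
For monotone submodular $f$ we have $U(f)\ge f(\mathrm{OPT})$. Private greedy attains $(1-1/e)U(f)-\tilde O(\Delta k^{1.5}/\varepsilon)$. We show that no algorithm making polynomially many value queries can improve the exponent in this guarantee.

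Neither result determines the best error for value queries when the benchmark is $(1-1/e)f(\mathrm{OPT})$.

**Table 1.** Guarantees for SMK with polynomially many queries. Logarithmic factors are omitted and $\gamma>0$ is fixed.

| Objective | Oracle | Privacy | Benchmark | Error | Reference |
|---|---|---|---|---|---|
| Monotone | Demand | $\varepsilon$ | $(8/9-\gamma)f(\mathrm{OPT})$ | $\Delta k/\varepsilon$ | Theorem 4.2 |
| Non-monotone or XOS | Demand | $\varepsilon$ | $(1/2-\gamma)f(\mathrm{OPT})$ | $\Delta k/\varepsilon$ | Theorem 4.2 |
| Arbitrary | Demand over feasible sets | $\varepsilon$ | $f(\mathrm{OPT})$ | $\Delta k/\varepsilon$ | Theorem 4.1 |
| Monotone, unit costs | Value | $(\varepsilon,\delta)$ | $(1-1/e)U(f)$ | at least $\Delta k^{1.5}/\varepsilon$ | Theorem 4.3 |
| Monotone | Value | $(\varepsilon,\delta)$ | $(1-1/e)f(\mathrm{OPT})$ | $\Delta k^{1.5}/\varepsilon$ | Zadicario and Milo |
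| Non-monotone | Value | $(\varepsilon,\delta)$ | $f(\mathrm{OPT})/4$, expected | $\Delta k^{1.5}/\varepsilon$ | Zadicario and Milo |

## 2 Related Work

**Non-Private SMK.** With value queries, the optimal monotone ratio is $1-1/e$ (Nemhauser and Wolsey, 1978; Sviridenko, 2004). The non-monotone ratio is at most $0.491$ (Oveis Gharan and Vondrák, 2011). With demand queries, Badanidiyuru, Dobzinski and Oren (2012) obtained $8/9-\gamma$ for monotone submodular objectives and $1/2-\gamma$ for subadditive ones. They also showed that $1/2$ is optimal for XOS objectives. Section 6 adapts their enumeration and rounding.

**Private Submodular Maximization.** Gupta et al. (2010) obtained error nearly linear in $k$ for decomposable objectives. For bounded sensitivity, the $k^{1.5}$ bound goes back to Mitrovic et al. (2017). Knapsack constraints were studied by Sadeghi and Fazel (2021) and by Zadicario and Milo (2026).

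**Privacy from Optimization Oracles.** Neel, Roth and Wu (2019) privatize a solver by perturbing its objective once. With $n$ perturbed coordinates, they state errors $\tilde O(n^2/\varepsilon)$ under pure DP and $\tilde O(n^{1.5}/\varepsilon)$ under approximate DP. Neel et al. (2020) treat general discrete domains. Leeman and Manurangsi (2025) nearly match the exponential mechanism using only Gaussian answers to low-sensitivity queries.

Our basic step is the regularized exponential mechanism (Gopi, Lee and Liu, 2022). The way we iterate it draws on stochastic localization (Eldan, 2013) and on iterative localization in private convex optimization (Feldman, Koren and Talwar, 2020).

**Lower Bounds.** For any oracle and any constant ratio, error $\Omega(\Delta k/\varepsilon)$ is necessary once $n/k$ is large enough (Gupta et al., 2010; Chaturvedi, Nguyen and Nguyen, 2023). Our lower bound combines hidden sets, as in Nemhauser and Wolsey (1978), with fingerprinting (Tardos, 2008; Bun, Ullman and Vadhan, 2014; Dwork et al., 2015).

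## 3 Preliminaries

We identify subsets of the ground set $\mathcal N$ with vectors in $\{0,1\}^n$, where $n\ge2$. The Hamming distance $d(x,z)=\|x-z\|^2$ is an affine function of $x\in\{0,1\}^n$ for fixed $z$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^n$. We assume exact real arithmetic.

**Differential Privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one record. It is $\varepsilon$-DP, or *pure*, if $\delta=0$. We use basic composition, group privacy and the Laplace mechanism (Dwork and Roth, 2014).

**Theorem 3.1** (McSherry and Talwar, 2007). *Suppose $q_D(\cdot)$ has sensitivity $\Delta$. Sampling with density proportional to $e^{q_D/s}$, relative to a public measure, is $(2\Delta/s)$-DP. On a finite set $\mathcal C$, the choice $s=2\Delta/\varepsilon$ gives a score within $(2\Delta/\varepsilon)\log(|\mathcal C|/\beta)$ of the maximum with probability $1-\beta$.*

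**Log-Concave Distributions.**

**Theorem 3.2** (Hargé, 2004). *Let the density of $Q$ be proportional to a log-concave function times the density of $N(p,\sigma^2I)$. Then $\mathbb E\,\psi(Q-\mathbb EQ)\le\mathbb E\,\psi(\sigma g)$ for every convex $\psi$.*

**Theorem 3.3** (special case of Lovász and Vempala, 2006). *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and $\Lambda$-Lipschitz. With $\mathrm{poly}(n,\Lambda,\log\frac1\theta)$ evaluations of $\varphi$ and arithmetic operations, one can sample within total variation distance $\theta$ of the density proportional to $e^{-\varphi(\xi)-\|\xi\|^2/2}$.*

**Set Functions.** Write $f(u\mid S)=f(S\cup\{u\})-f(S)$. The function $f$ is *submodular* if this is non-increasing in $S\not\ni u$, and *monotone* if it is non-negative. It is *XOS*, or fractionally subadditive, if it is a maximum of additive functions with non-negative weights.

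Let $A\subseteq A'$, and let the random set $R\subseteq A'\setminus A$ contain each element with probability exactly $\theta$, with arbitrary dependence. For submodular $f$,
$$\mathbb Ef(A\cup R)\ge(1-\theta)f(A)+\theta f(A') \tag{1}$$
(Feige, Mirrokni and Vondrák, 2011, Lemma 2.2). So for non-negative submodular $f$,
$$\mathbb Ef(A\cup R)\ge\theta f(A'). \tag{2}$$
Inequality (2) also holds for XOS functions: use the additive function that attains $f(A')$.

**SMK and Oracles.** In SMK, costs $c(u)\in(0,1]$ are public and $S$ is feasible if $c(S)\le1$. A *value query* returns $f_D(S)$ for the input dataset $D$.

Let $\mathcal F\subseteq2^{\mathcal N}$ be a public family with a membership test and a known member. A *demand query over $\mathcal F$* takes $p\in\mathbb R^n$ and returns an exact maximizer of $f_D(x)+\langle p,x\rangle$ over $x\in\mathcal F$. The prices $-p$ may have either sign. When no family is named, $\mathcal F=2^{\mathcal N}$, so the oracle knows nothing about the budget.

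## 4 Challenges and Results

### 4.1 Demand Queries

**Releasing Many Elements at Once.** Selecting elements one at a time requires $k$ compositions. We work instead with $h(p)=\max_x\{f(x)+\langle p,x\rangle\}$. This function is convex and has sensitivity $\Delta$, and its gradient is an entire demanded set. We recover such a gradient with $O(\log^2n)$ private steps.

**Sampling in the Tractable Direction.** Tilting a Gaussian by $e^{h/s}$ would move $p$ toward a demanded set, but the tilted density need not be log-concave. We tilt by $e^{-h/s}$, which moves $p$ the opposite way, and then reflect the sample. Each round doubles the step size. An initial random perturbation of the prices absorbs the sampling noise.

**Sets of Varying Size.** An unconstrained oracle may return sets much larger than $k$. We therefore need the error to depend on the set we compare against. This is analogous to the guarantee of the generalized exponential mechanism (Raskhodnikova and Smith, 2016), which Zadicario and Milo use for density scores. We obtain it by charging a random surcharge per element.

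**Main Results.**

**Theorem 4.1.** *Let $f_D:\mathcal F\to\mathbb R$ be any function with sensitivity $\Delta$, and let $\varepsilon,\beta\in(0,1)$. For each guarantee below, there is an $\varepsilon$-DP algorithm whose output $\hat S\in\mathcal F$ satisfies it with probability at least $1-\beta$.*

*(a) For all $S\in\mathcal F$,*
$$f(\hat S)\ge f(S)-\eta\,(|S|+1),\qquad\text{where }\ \eta=O\big(\tfrac\Delta\varepsilon\log^6n\,\log\tfrac2\beta\big).$$

*(b)*
$$f(\hat S)\ge\max_{S\in\mathcal F}f(S)-O\big(\tfrac\Delta\varepsilon\log(2|\mathcal F|)\,\log^5n\,\log\tfrac2\beta\big).$$

*Both algorithms make $\mathrm{poly}(n,\log\frac1\varepsilon,\log\frac1\beta)$ value queries and demand queries over $\mathcal F$ in the worst case.*

If $\mathcal F=2^{\mathcal N}$ and $-f$ is submodular, a demand query is an instance of submodular minimization. Part (a) therefore also gives pure-DP submodular minimization with polynomially many value queries and error nearly linear in the size of a minimizer.

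**Theorem 4.2.** *Fix $\gamma>0$. Let $f_D:2^{\mathcal N}\to\mathbb R_+$ be submodular or XOS with sensitivity $\Delta$, and let $\varepsilon,\beta\in(0,1)$. There is an $\varepsilon$-DP algorithm for SMK that returns a feasible $S$ such that, with probability at least $1-\beta$,*
$$f(S)\ge(\alpha-\gamma)f(\mathrm{OPT})-O_\gamma\big(\tfrac{\Delta k}\varepsilon\log^7n\,\log\tfrac n\beta\big).$$
*Here $\alpha=8/9$ if $f$ is monotone submodular, and $\alpha=1/2$ otherwise. The algorithm makes $n^{O(1+1/\gamma)}\,\mathrm{poly}(\log\frac1\varepsilon,\log\frac1\beta)$ value and demand queries.*

### 4.2 Value Queries

**Keeping the Sensitivity Small.** Greedy shows that $f(\mathrm{OPT})\ge(1-1/e)U(f)$. Hence the exponential mechanism attains this benchmark with error $O(\Delta k\log n/\varepsilon)$, and a stronger lower bound must use the query limit as well as privacy.

We hide $2k$ valuable groups of elements. The data supply hints for finding them, so the groups that an algorithm finds carry a fingerprint of the data. Adding up all the hints would make the sensitivity too large. We make the hints appear one after another, which is enough to keep $U(f)$ large.

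**Main Result.**

**Theorem 4.3.** *For every $c\ge1$ there is $c'>0$ such that the following holds for all large $k$. Let $n=k^2$, $\varepsilon\in(0,1]$ and $\delta\le\varepsilon/(3\sqrt k)$. Consider an algorithm that receives $D$, makes at most $n^c$ value queries to $f_D$, and returns a set $S$ with $|S|\le k$. Suppose that for every monotone submodular objective with sensitivity $\Delta$, it is $(\varepsilon,\delta)$-DP and satisfies*
$$\mathbb Ef_D(S)\ge(1-1/e)\,U(f_D)-E.$$
*Then $E\ge c'\Delta k^{1.5}/\varepsilon$.*

This is tight up to a factor $O(\sqrt{\log(1/\delta)}\,\log n)$. Indeed, a private greedy step with privacy parameter $\varepsilon_0$ gains at least $(U(f)-f(S))/k-O(\Delta\log n/\varepsilon_0)$ in expectation. The analysis of Mitrovic et al. (2017) therefore applies with $U(f)$ in place of $f(\mathrm{OPT})$.

## 5 Private Demand Queries

This section proves Theorem 4.1. For a privacy parameter $\varepsilon_0\le1$, set
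$$J=\lceil4\log_2n\rceil+10,\qquad T=3J,\qquad K=2048\,T^2,\qquad s=4JT\Delta/\varepsilon_0 .$$
Below, $F$ always denotes $f_D$ plus a public affine function, and maxima are over $\mathcal F$. We write $h_F(p)=\max_x\{F(x)+\langle p,x\rangle\}$. One demand query and one value query evaluate $h_F$.

> **Algorithm 1: Estimate$(F,\rho)$**
>
> 1. Let $a_t=256Js\cdot2^{t-T}$ for $0\le t\le T$. Draw $p_0\sim N(0,(\rho^2+sa_0)I)$.
> 2. For $t=0,\dots,T-1$:
>    - Draw $q_t$ with density proportional to $\exp\big(-\frac{h_F(q)}s-\frac{\|q-p_t\|^2}{2sa_t}\big)$.
>    - Set $p_{t+1}=2p_t-q_t$.
> 3. Return $z=\{u:(p_T-p_0)_u\ge a_T/2\}$.

> **Algorithm 2: Refine$(F_0,A_0)$**
>
> 1. Let $A_j=2^jA_0$ and $\rho_j=\sqrt{KsA_j}$. Let $z_0=\varnothing$.
> 2. For $j=0,\dots,J-1$:
>    - Set $z_{j+1}=\text{Estimate}(F_j,\rho_j)$.
>    - Set $F_{j+1}=F_j-A_{j+1}\,d(\cdot,z_{j+1})$.
> 3. Return $z_J$.

### 5.1 Complexity and Privacy Analysis

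**Lemma 5.1.** *Algorithm 2 has an $\varepsilon_0$-DP implementation that makes $\mathrm{poly}(n,\log\frac1{\varepsilon_0})$ queries. Its output is within total variation distance $1/50$ of the output under exact sampling.*

*Proof.* Given the earlier draws, $h_{F_j}$ has sensitivity $\Delta$. There are $JT$ draws, so with exact sampling the algorithm is $(\varepsilon_0/2)$-DP by Theorem 3.1.

After the substitution $q=p_t+\sqrt{sa_t}\,\xi$, the function $h_F(q)/s$ is convex and $\sqrt{256Jn}$-Lipschitz in $\xi$. Let $\theta=\varepsilon_02^{-n}/300$. Use Theorem 3.3 to make each draw with error $\theta/(JT)$. On neighboring datasets, the resulting output distributions satisfy $P(z)\le e^{\varepsilon_0/2}P'(z)+3\theta$ for every $z$.

Finally, with probability $1/100$, replace the output by a uniformly random subset of $\mathcal N$. Put $\kappa=2^{-n}/100$. Since $3\theta=\varepsilon_0\kappa$,
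$$0.99P(z)+\kappa\le0.99e^{\varepsilon_0}P'(z)+(1+\varepsilon_0)\kappa\le e^{\varepsilon_0}\big(0.99P'(z)+\kappa\big).\qquad\square$$

### 5.2 Utility of One Estimate

From now on assume exact sampling. Fix $F$, write $h=h_F$, and define
$$M(r)=\mathbb E\,h(rg),\qquad\Phi_a(p)=-s\log\mathbb E\exp\big(-h(p+\sqrt{sa}\,g)/s\big).$$
The function $M$ is convex and even, so it is non-decreasing for $r\ge0$.

**Lemma 5.2.** *The function $\Phi_a$ is convex, and $\mathbb E[q_t\mid p_t]=p_t-a_t\nabla\Phi_{a_t}(p_t)$. Moreover, for all $p,p',v\in\mathbb R^n$:*

1. *If $x$ attains $h(p)$, then $\Phi_a(p')\ge h(p)+\langle x,p'-p\rangle-\frac a2\|x\|^2$.*
2. *If $\mu=\nabla\Phi_a(p)$, then $\Phi_{2a}(p')\ge\Phi_a(p)+\langle\mu,p'-p\rangle-\frac a2\|\mu\|^2$.*
3. *$\Phi_a(p)\le\mathbb E\,h(p-v+\sqrt{sa}\,g)+\|v\|^2/(2a)$.*

*Proof.* A convolution of log-concave functions is log-concave, which gives convexity. Differentiating under the integral gives the mean.

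For (1), substitute $h(\cdot)\ge h(p)+\langle x,\cdot-p\rangle$ into the definition of $\Phi_a$ and evaluate the Gaussian integral. For (2), do the same with the tangent to $\Phi_a$ at $p$, using
$$e^{-\Phi_{2a}(p')/s}=\mathbb E\,e^{-\Phi_a(p'+\sqrt{sa}\,g)/s}.$$

For (3), change the measure from $N(p,saI)$ to $N(p-v,saI)$ and apply Jensen's inequality. The relative entropy between these measures is $\|v\|^2/(2sa)$. $\square$

**The Planted Execution.** Write $p_0=\rho g+N_0$, where $N_0\sim N(0,sa_0I)$ is independent of $g$. Let $X$ attain $h(\rho g)$. For the analysis, we start Algorithm 1 at
$$p_0=\rho g+N_0+a_0X$$
instead, and call this the *planted execution*. Conditioning on $g$ shows that planting changes the law of $p_0$ by at most $\frac12\sqrt{na_0/s}$ in total variation. Over all $J$ calls in Algorithm 2, the total change is at most
$$8\sqrt{nJ^32^{-T}}\le1/20. \tag{3}$$

**Lemma 5.3.** *Let $\bar\rho^{\,2}=\rho^2+2sa_T$, and let*
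$$\Gamma=\sup_{\rho\le r\le5\bar\rho}\frac{M(r)-M(0)}{r^2}.$$
*In the planted execution, $\mathbb E\,d(z,X)\le256\,T^2s\,\Gamma+2ne^{-2J}$.*

*Proof.* Let $\mu_t=\nabla\Phi_{a_t}(p_t)$, and define
$$w_0=X,\qquad w_{t+1}=\tfrac12(w_t+\mu_t),\qquad N_{t+1}=N_t-\big(q_t-\mathbb E[q_t\mid p_t]\big).$$
Since $a_{t+1}=2a_t$, induction gives $p_t=\rho g+N_t+a_tw_t$. We show that $w_t$ stays near $X$, using the potential
$$\Psi_t=\Phi_{a_t}(p_t)-\tfrac{a_t}2\|w_t\|^2 .$$

*The potential rises when $w_t$ moves.* Lemma 5.2(1) gives $\Psi_0\ge h(\rho g)+\langle X,N_0\rangle$, so $\mathbb E\Psi_0\ge M(\rho)$. Given the past, $p_{t+1}-p_t$ has mean $a_t\mu_t$. By Lemma 5.2(2),
$$
\begin{aligned}
\mathbb E[\Psi_{t+1}\mid\text{past}]&\ge\Phi_{a_t}(p_t)+\tfrac{a_t}2\|\mu_t\|^2-\tfrac{a_t}4\|w_t+\mu_t\|^2\\
&=\Psi_t+a_t\|w_{t+1}-w_t\|^2 .
\end{aligned}\tag{4}
$$
In particular, $\mathbb E\Psi_t\ge M(\rho)$ for every $t$.

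*The potential cannot rise much.* Lemma 5.2(3) with $v=a_tw_t$ gives
$$\mathbb E\Psi_t\le\mathbb E\,h(\rho g+N_t+\sqrt{sa_t}\,g')$$
for an independent standard Gaussian $g'$. Replace the increments of $N_t$ by independent Gaussians with covariances $sa_iI$, starting from the last one. By Theorem 3.2, applied conditionally on the past, no replacement decreases the expectation. Since $a_0+\sum_{i<t}a_i=a_t$,
$$\mathbb E\Psi_t\le M\big(\sqrt{\rho^2+2sa_t}\,\big). \tag{5}$$

For $\rho\le r\le\bar\rho$, convexity and monotonicity of $M$ give
$$M(r)-M(\rho)\le(r-\rho)\,\frac{M(2r)-M(r)}r\le4\Gamma r(r-\rho)\le4\Gamma(r^2-\rho^2).$$
Combining this with (4), and with (5) at time $t+1$, we obtain $\mathbb E\|w_{t+1}-w_t\|^2\le16s\Gamma$. The triangle inequality in $L^2$ then yields
$$\mathbb E\|w_T-X\|^2\le16\,T^2s\,\Gamma .$$

*Rounding.* We have $(p_T-p_0)/a_T=w_T-2^{-T}X+\nu$, where $\nu=(N_T-N_0)/a_T$. Applying Theorem 3.2 to exponential functions shows that each $\nu_u$ is sub-Gaussian with variance parameter $s/a_T=1/(256J)$. Hence $\Pr[|\nu_u|>1/8]\le2e^{-2J}$.

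If $|\nu_u|\le1/8$ and $z_u\ne X_u$, then $|(w_T-X)_u|\ge1/4$. There are at most $16\|w_T-X\|^2$ such coordinates, and the lemma follows. $\square$

### 5.3 Utility of Refinement

Let $\bar\rho_j^{\,2}=\rho_j^2+2sa_T$. The quantity
$$\omega_j(r)=\max_{z\in\{0,1\}^n}\mathbb E\max_{x\in\mathcal F}\big\{r\langle g,x-z\rangle-A_j\,d(x,z)\big\}$$
measures how much a random perturbation can gain against the penalty $A_jd(\cdot,z)$.

**Lemma 5.4.** *Suppose $W\ge0$ satisfies $\omega_j(r)\le Wr^2/\rho_j^2$ for all $j<J$ and all $r\in[\rho_j,5\bar\rho_j]$. Define*
$$L_0=\max_x\{F_0(x)+A_0|x|\}-\max F_0,\qquad\mathcal E=L_0+14JW+2A_0 .$$
*If $\mathcal E\le8Jn^2A_0$, then with probability at least $3/4$ we have $z_J\in\mathcal F$ and $F_0(z_J)\ge\max F_0-10\,\mathcal E$.*

*Proof.* Let every call be planted. Write $X_j$, $M_j$ and $\Gamma_j$ for the quantities of Section 5.2 in call $j$. For $j\ge1$, define
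$$L_j=\max F_{j-1}-F_j(X_{j-1})=\big[\max F_{j-1}-F_{j-1}(X_{j-1})\big]+A_j\,d(X_{j-1},z_j).$$
Both terms are non-negative. Put $F_{-1}=F_0+A_0d(\cdot,z_0)$. Then for every $j\ge0$,
$$F_j=F_{j-1}-A_jd(\cdot,z_j)\qquad\text{and}\qquad\max F_{j-1}-\max F_j\le L_j .$$

Condition on the calls before call $j$. These two relations give $M_j(r)-M_j(0)\le L_j+\omega_j(r)$. Therefore
$$\rho_j^2\,\Gamma_j\le L_j+W,\qquad M_j(5\rho_j)-M_j(0)\le L_j+25W .$$

To bound the first term of $L_{j+1}$, evaluate the maximum in $M_j(5\rho_j)$ at $X_j$:
$$M_j(5\rho_j)\ge5M_j(\rho_j)-4\,\mathbb EF_j(X_j)\ge5M_j(0)-4\,\mathbb EF_j(X_j).$$
Thus $\max F_j-\mathbb EF_j(X_j)\le(L_j+25W)/4$.

For the second term, Lemma 5.3 gives
$$A_{j+1}\,\mathbb E\,d(X_j,z_{j+1})\le\frac{512\,T^2}K(L_j+W)+2^JA_0\cdot2ne^{-2J}\le\frac{L_j+W}4+\frac{A_0}J .$$

Removing the conditioning, we get $\mathbb EL_{j+1}\le\frac12\mathbb EL_j+7W+A_0/J$. Summing over $j$ shows that $\sum_{j=1}^J\mathbb EL_j\le\mathcal E$.

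Since $F_0\ge F_J$ pointwise,
$$F_0(X_{J-1})\ge F_J(X_{J-1})=\max F_{J-1}-L_J\ge\max F_0-\sum_{j=1}^JL_j .$$
By Markov's inequality, the sum exceeds $10\,\mathcal E$ with probability at most $1/10$. Also,
$$\Pr[z_J\ne X_{J-1}]\le\mathbb EL_J/A_J\le8Jn^22^{-J}\le1/10 .$$
By (3), removing the planting costs at most $1/20$ more. $\square$

*Proof of Theorem 4.1.* We first obtain each guarantee with probability at least $1/2$.

**Part (b).** Run Refine$(f,Ks/n)$. With $\lambda=2A_j/r^2$, every pair $x,z$ satisfies
$$\mathbb E\exp\big(\lambda[r\langle g,x-z\rangle-A_jd(x,z)]\big)=1 .$$
Summing over $x\in\mathcal F$ and applying Jensen's inequality gives $\omega_j(r)\le r^2\log|\mathcal F|/(2A_j)$. So we may take $W=\frac12Ks\log|\mathcal F|$.

We have $W\le n^2A_0/2$ and $L_0\le nA_0$, so Lemma 5.4 applies. The error is $O(JKs\log(2|\mathcal F|))$, and $JKs=O(\Delta\log^5n/\varepsilon_0)$.

**Part (a).** Let $A_0=100JKs$ and $I=200J$. Draw $i$ uniformly from $\{1,\dots,I\}$, and run Refine$(F_0,A_0)$ with $F_0(x)=f(x)-iA_0|x|$.

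Here $\bar\rho_j^{\,2}\le2\rho_j^2$. So every $r\le5\bar\rho_j$ satisfies $r^2\le50KsA_j\le A_j^2$. Maximizing over the whole cube, coordinate by coordinate, gives
$$\omega_j(r)\le n\,\mathbb E(rg_1-A_j)_+\le nr\,e^{-A_j^2/(2r^2)}\le nA_02^je^{-2^jJ}\le A_0/J .$$
Lemma 5.4 therefore applies with $W=A_0/J$ and $\mathcal E=L_0+16A_0\le(n+16)A_0$.

Let $P_i=\max_x\{f(x)-iA_0|x|\}$, so that $L_0=P_{i-1}-P_i$. When the run succeeds,
$$f(z_J)\ge F_0(z_J)\ge P_i-10(P_{i-1}-P_i)-160A_0 .$$

The numbers $e_i=P_i-P_I+A_0$ are non-increasing, with $e_0\le(nI+1)A_0$ and $e_I=A_0$. Hence at most $\log(nI+1)/\log1.1\le I/10$ indices satisfy $e_{i-1}>1.1e_i$. For every other index, $10(P_{i-1}-P_i)\le e_i$, and so
$$f(z_J)\ge P_I-161A_0\ge f(S)-IA_0(|S|+1)\qquad\text{for all }S\in\mathcal F .$$
Here $IA_0=O(\Delta\log^6n/\varepsilon_0)$.

**Amplification.** With the implementation of Lemma 5.1, a run in either part succeeds with probability at least $3/4-1/50-1/10>1/2$. Perform $R=\lceil\log_2(2/\beta)\rceil$ independent runs with $\varepsilon_0=\varepsilon/(2R)$. Discard outputs outside $\mathcal F$, and add the known member of $\mathcal F$.

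Select among these sets by Theorem 3.1, with score $f$, privacy parameter $\varepsilon/2$ and failure probability $\beta/2$. This loses a further $O(\frac\Delta\varepsilon\log\frac2\beta)$. Basic composition gives $\varepsilon$-DP. $\square$

## 6 Knapsack Constraints

This section proves Theorem 4.2. We obtain ratio $\alpha-3\gamma$ for $\gamma\le1/2$, and the theorem follows by rescaling $\gamma$.

Let $\ell=\lceil1/\gamma\rceil$. A *guess* is a set $Y$ with $|Y|=\ell$ and $c(Y)<1$. For a guess $Y$, define
$$\mathcal F_Y=\Big\{S\supseteq Y:\ c(u)\le\min_{y\in Y}c(y)\text{ for all }u\in S\setminus Y\Big\},\qquad b_Y(S)=\frac{c(S\setminus Y)}{1-c(Y)} .$$
A set $S\in\mathcal F_Y$ is feasible exactly when $b_Y(S)\le1$.

Let $v_1=\max_{|S|\le1}f(S)$. Subadditivity gives $0\le f\le nv_1$ and $v_1\le f(\mathrm{OPT})\le kv_1$. Prices larger than $nv_1$ in absolute value force elements in or out. So an ordinary demand query simulates a demand query over $\mathcal F_Y$, and the resulting maximum value does not depend on which large prices are used.

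**Lemma 6.1.** *Let $Y\subseteq A\subseteq A'\in\mathcal F_Y$, with $A$ feasible and $A'$ infeasible. Put*
$$\theta=\frac{1-b_Y(A)}{b_Y(A')-b_Y(A)} .$$
*Without querying $f$, one can construct a list $\mathrm{Round}(A,A')$ of $O(n\ell)$ feasible sets, one of which has value at least $(1-\gamma)\theta f(A')$. If $f$ is submodular, one of them has value at least $(1-\gamma)[(1-\theta)f(A)+\theta f(A')]$.*

*Proof.* Arrange the elements $u\in A'\setminus A$ as consecutive arcs of length $c(u)$ forming a circle. Choose a uniformly random half-open window of length $1-c(A)$. Let $R$ contain the elements whose arcs start in the window.

Each element lies in $R$ with probability $\theta$, and $c(A\cup R)\le1+\min_{y\in Y}c(y)$. Deleting a uniformly random element of $Y$ restores feasibility. By (2), this keeps at least a $1-1/\ell$ fraction of the value in expectation. Now apply (1) or (2) to $A\cup R$, and list all $O(n\ell)$ possible outcomes. $\square$

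Let $G=\lceil\log_{1+\gamma}(k/\gamma)\rceil$. Each private step below uses the parameters $\varepsilon'=\varepsilon/(G+5)$ and $\beta'=\beta/(G+5)$. Let $\eta$ be the corresponding quantity from Theorem 4.1(a), and let $E_0=(\Delta/\varepsilon')\log(1/\beta')$.

> **Algorithm 3: DP-Demand-Knapsack**
>
> 1. Let $\hat v=\max\{E_0,\ v_1+E_0+\mathrm{Lap}(\Delta/\varepsilon')\}$ and $\mathcal G=\{0\}\cup\{\gamma\hat v(1+\gamma)^i:0\le i\le G\}$.
> 2. Select a guess $Y$ by the exponential mechanism with score
> $$q(Y)=\min_{\lambda\in\mathcal G}\ \max_{S\in\mathcal F_Y}\big\{f(S)-\eta|S|-\lambda(b_Y(S)-1)\big\}.$$
> If there is no guess, go to step 4.
> 3. For each $\lambda\in\mathcal G$, obtain $S_\lambda$ by applying Theorem 4.1(a) to $f-\lambda b_Y$ over $\mathcal F_Y$.
> 4. Form a list containing:
>    - all feasible sets of size at most $\ell$, and every feasible $S_\lambda$;
>    - $\mathrm{Round}(Y,S_\lambda)$ for every infeasible $S_\lambda$;
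>    - $\mathrm{Round}(S_{\lambda'},S_{\lambda'}\cup S_\lambda)$ for every feasible $S_{\lambda'}$ and infeasible $S_\lambda$.
> 5. Select from the list by the exponential mechanism with score $f$.

*Proof of Theorem 4.2.*

**Complexity and Privacy.** There are at most $n^\ell$ guesses, which with Theorem 4.1 gives the query bound. Given $\hat v$, the score $q(Y)$ has sensitivity $\Delta$. The algorithm consists of at most $G+5$ steps that are each $\varepsilon'$-DP, so it is $\varepsilon$-DP.

**Utility.** With probability at least $1-\beta$, every private step meets its guarantee. Condition on this event. Steps 2 and 5 each lose at most $E_1=O_\gamma((\Delta/\varepsilon')\log(n/\beta'))$. Set
$$v^*=f(\mathrm{OPT}),\qquad V=v^*-\eta(k+1)-E_1 .$$

If $|\mathrm{OPT}|\le\ell$, then OPT is on the list. If $V\le0$ or $v^*\le2E_0$, the claim follows from $f\ge0$. Assume none of these holds. Then $v^*/k\le\hat v\le2v^*$.

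The $\ell$ most expensive elements of OPT form a guess with score at least $v^*-\eta k$. So the selected guess has $q(Y)\ge V+\eta$. Writing $b=b_Y$, Theorem 4.1(a) gives
$$f(S_\lambda)\ge V+\lambda\,(b(S_\lambda)-1)\qquad\text{for all }\lambda\in\mathcal G. \tag{6}$$

If $S_0$ is feasible, it has value at least $V$. Next, let $\bar\lambda$ be the smallest grid point that is at least $V$. If $S_{\bar\lambda}$ is infeasible, then $f(S_{\bar\lambda})\ge Vb(S_{\bar\lambda})$. In that case $\mathrm{Round}(Y,S_{\bar\lambda})$ contains a set of value at least $(1-\gamma)V$.

Otherwise there are consecutive grid points $\lambda<\lambda'\le\bar\lambda$ such that $S=S_\lambda$ is infeasible and $S'=S_{\lambda'}$ is feasible. They satisfy $\lambda<V$ and $\lambda'-\lambda\le2\gamma v^*$. Put $w=\lambda/V$, $a=b(S')$ and $t=1/b(S)$, all of which lie in $[0,1]$. By (6),
$$f(S)\ge V(1-w+w/t),\qquad f(S')\ge V(1-w+wa)-2\gamma v^* .$$
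By Lemma 6.1, $\mathrm{Round}(Y,S)$ contains a set of value at least
$$(1-\gamma)\,V\,[1-(1-w)(1-t)]. \tag{7}$$
This is at least $(1-\gamma)Vw$, while $f(S')\ge V(1-w)-2\gamma v^*$. The better of the two sets proves the case $\alpha=1/2$.

Now let $f$ be monotone submodular. For $\mathrm{Round}(S',S'\cup S)$ we have $\theta\ge\theta_0:=t(1-a)$. By monotonicity,
$$
\begin{aligned}
(1-\theta)f(S')+\theta f(S'\cup S)&\ge(1-\theta_0)f(S')+\theta_0f(S)\\
&\ge V[1-wta(1-a)]-2\gamma v^*\\
&\ge V(1-wt/4)-2\gamma v^* .
\end{aligned}
$$
If $wt\le4/9$, this is at least $\frac89V-2\gamma v^*$. If $wt>4/9$, then $(1-w)(1-t)\le(1-\sqrt{wt})^2<1/9$, and (7) is at least $\frac89(1-\gamma)V$.

In all cases the output has value at least $(\alpha-3\gamma)v^*-O(\eta k+E_0+E_1)$. Since $G=O_\gamma(\log n)$, this is the stated bound. $\square$

## 7 A Lower Bound for Value Queries

This section proves Theorem 4.3. Let $\ell\ge2c+2$ be a sufficiently large integer constant, and let $k$ be large in terms of $\ell$. Constants hidden by $O(\cdot)$ in this section are absolute.

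**The Construction.** Fix disjoint *groups* $C_{t,b}\subseteq\mathcal N$ of size $4\ell$, for $t\in[k]$ and $b\in\{0,1\}$. Records are vectors in $\{0,1\}^k$. Let $\bar D_t$ be the mean of column $t$, and define the *visibilities*
$$v_{t,1}=\min\{1,2\bar D_t\},\qquad v_{t,0}=\min\{1,2-2\bar D_t\}.$$
For each $t$, at least one of these equals $1$.

Fix a non-decreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\chi'\le2$. For a set $S$, let
$$x_{t,b}=\frac{|S\cap C_{t,b}|}\ell,\qquad o_t=\prod_b\big(1-\chi(x_{t,b}-3)\big),\qquad y_t=\sum_bv_{t,b}\,x_{t,b}.$$
Define the *hint* and the *reward* by
$$H=\sum_ty_t\,o_t\prod_{i<t}(1-o_i),\qquad R(x)=17\int_0^x\chi(u-1)\,du .$$
The objective is
$$f_D(S)=\frac{k^2}{10}\Big(1-\big(1-\tfrac1k\big)^{|S|}\Big)+\Big(1-\chi\big(\tfrac{|S|}k-1\big)\Big)\phi(S),$$
where
$$\phi(S)=\ell\Big(H+\sum_{t,b}R(x_{t,b})\Big).$$
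Only the hint depends on the data.

**Lemma 7.1.** *The function $f_D$ is non-negative, monotone and submodular, and $U(f_D)\ge k^2/10+k$. On datasets of $m'$ records, it has sensitivity at most $16\ell/m'$.*

*Proof.* The weights $o_t\prod_{i<t}(1-o_i)$ are non-negative and sum to at most $1$. One record changes each $y_t$ by at most $16/m'$. This gives the sensitivity bound.

As a function of $(o,y)\in[0,1]^k\times[0,8]^k$, the hint is affine in each variable and takes values in $[0,8]$. So its first and second partial derivatives are $O(1)$, and $|\partial H/\partial o_t|\le8$. Each $x_{t,b}$ affects only $o_t$ and $y_t$, and adding an element changes it by $1/\ell$. It follows that $\phi$ has first differences $O(1)$ and second differences $O(1/\ell)$, and that $\phi(S)=O(|S|)$.

For $|S|<2k$, the second term of $f_D$ therefore has first differences $O(1)$ and second differences $O(1/\ell+1/k)$. In that range, the first term has first differences at least $k/160$ and second differences at most $-1/160$. For $|S|\ge2k$, the second term vanishes. Since $f_D(\varnothing)=0$, the function is non-negative, monotone and submodular.

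Now let $|S|<k$. Let $t$ be the first index for which neither group is contained in $S$. Then $o_i=0$ for all $i<t$. There are two cases.

- Some $x_{t,b}$ is at least $2$. Adding an element of $C_{t,b}$ increases $\phi$ by at least $17-8\cdot2=1$.
- Both are less than $2$. Adding an element of a group with $v_{t,b}=1$ keeps $o_t=1$, and increases $\phi$ by at least $1$.

So in both cases some $u$ has $\phi(u\mid S)\ge1$. The first term of $f_D$ contributes exactly $k^2/10$ to $f_D(S)+kf_D(u\mid S)$. The second term contributes at least $k$. $\square$

Choose the groups uniformly at random, independently of $D$. For the output $S$ of the algorithm, let $\mathcal I=\{(t,b):x_{t,b}>1\}$ index the groups it has found.

**Lemma 7.2.** *For every $D$ with $v_{t,b}=0$, we have $\Pr[(t,b)\in\mathcal I]\le1/k$.*

*Proof.* Condition on the other groups and on the algorithm's coins. Then $C_{t,b}$ is a uniformly random $4\ell$-subset of at least $n/2$ remaining elements.

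Run the algorithm on the function obtained by replacing $x_{t,b}$ with $0$. This run does not depend on $C_{t,b}$. It agrees with the true run unless it queries a set of size less than $2k$ that contains more than $\ell$ elements of $C_{t,b}$.

A fixed set of size less than $2k$ has this property with probability at most $\binom{4\ell}\ell(4k/n)^\ell\le(64/k)^\ell$. A union bound over the $k^{2c}$ queries and the output completes the proof. $\square$

*Proof of Theorem 4.3.* Let $m=\lfloor\sqrt k/(10^4\ell)\rfloor$ and $r=\lfloor1/\varepsilon\rfloor$. Draw $p_1,\dots,p_k$ independently with density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Draw $m$ rows with independent entries $D_{it}\sim\mathrm{Bernoulli}(p_t)$.

The dataset contains $r$ copies of each row. By group privacy, the algorithm is $(1,1/\sqrt k)$-DP with respect to changing one row. Give it the objective $\sigma f_D$ with $\sigma=\Delta mr/(16\ell)$, which has sensitivity at most $\Delta$. Suppose toward a contradiction that $E\le\sigma k/4$.

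**Accuracy forces many groups to be found.** For $|S|\le k$,
$$f_D(S)\le(1-1/e)\,k^2/10+k/10+\phi(S).$$
Together with Lemma 7.1, the assumed guarantee gives $\mathbb E\phi(S)\ge k/4$. Also $\phi(S)\le\ell(8+51|\mathcal I|)$. Hence, for large $k$,
$$\mathbb E|\mathcal I|\ge k/(300\ell). \tag{8}$$

**Found groups correlate with the rows.** Let $\alpha_{t,b}(p)=\Pr[(t,b)\in\mathcal I\mid p_t=p]$, which is a polynomial in $p$. Define
$$\xi_{it}=\frac{D_{it}-p_t}{\sqrt{p_t(1-p_t)}},\qquad Z_i=\sum_{(t,b)\in\mathcal I}\operatorname{sign}\big(\alpha'_{t,b}(p_t)\big)\,\xi_{it}.$$
Differentiating the Bernoulli likelihood gives
$$\mathbb E\Big[\mathbf 1_{(t,b)\in\mathcal I}\sum_i\xi_{it}\ \Big|\ p_t=p\Big]=\sqrt{p(1-p)}\;\alpha'_{t,b}(p).$$
By Lemma 7.2, $\alpha_{t,1}(0)\le1/k$ and $\alpha_{t,0}(1)\le1/k$. So $\int_0^1|\alpha'_{t,b}|\ge\Pr[(t,b)\in\mathcal I]-1/k$. Using (8),
$$\sum_i\mathbb EZ_i=\frac1\pi\sum_{t,b}\int_0^1|\alpha'_{t,b}(p)|\,dp\ge\frac{\mathbb E|\mathcal I|-2}\pi\ge\frac k{1000\,\ell}. \tag{9}$$

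**Privacy limits the correlation.** Define $Z_i'$ like $Z_i$, with the same $\xi_{it}$, but take $\mathcal I$ from a run in which row $i$ is independently resampled. Given $p$ and this run, the $\xi_{it}$ are independent with mean $0$ and variance $1$. Each has a coefficient of absolute value at most $2$, so $\mathbb E|Z_i'|\le2\sqrt k$.

Now fix $p$, the groups and both datasets. Then $Z_i$ is a function of the output that is bounded by $2\sum_t|\xi_{it}|$. Applying privacy and then averaging gives
$$\mathbb EZ_i\le e\,\mathbb E|Z_i'|+\frac1{\sqrt k}\cdot2k\le8\sqrt k .$$
Therefore $\sum_i\mathbb EZ_i\le8m\sqrt k\le k/(1250\,\ell)$, which contradicts (9).

We conclude that $E>\sigma k/4=\Omega\big(\Delta k^{1.5}/(\varepsilon\ell^2)\big)$. $\square$

## 8 Conclusion

With exact demand queries, pure differential privacy costs only a polylogarithmic surcharge per element, whatever the structure of the objective. For SMK this gives nearly optimal error at the non-private ratios of Badanidiyuru et al. With polynomially many value queries, matching the greedy benchmark $(1-1/e)U(f)$ costs $k^{1.5}$.

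Any improvement for value queries against $(1-1/e)f(\mathrm{OPT})$ must therefore use more about the optimum than the greedy progress inequality. We leave the best exponent for that benchmark open, as well as whether the logarithmic factors in Theorem 4.1 can be removed.
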